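\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\anc}{\mathtt{anc}}
\newcommand{\dist}{\mathtt{d}}
\newcommand{\lp}{l_{\mathtt{p}}}
\newcommand{\ld}{l_{\mathtt{d}}}
\newcommand{\Prob}{\mathtt{Prob}}

\title{A Short Proof of the Coreset Theorem for\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (\textsf{WDRO}) protects a learner against perturbations of its training data, but it is costly on large datasets. Huang, Huang, Liu and Ding (NeurIPS 2022) proved that a stratified sample, obtained by ``grid sampling'', is an $\epsilon$-coreset for the dual of \textsf{WDRO}, and hence for \textsf{WDRO} itself. We give a short proof of their theorem. We truncate the inner supremum of the dual, apply one Chernoff bound to the whole sample, and test the sample at one random point. The proof needs no subdifferential calculus, no error estimates for individual cells, and no discretization. It also gives a smaller sample size, which is linear in a parameter on which the original bound depends quadratically.
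\end{abstract}

\section{Introduction}

Training data may be noisy or corrupted, and a model that fits them well can fail on a nearby distribution. \textbf{Wasserstein distributionally robust optimization} (\textsf{WDRO}) therefore judges a model by the worst distribution close to the data. Let $\xi_1,\dots,\xi_n$ be points of a metric space $(\Xi,\dist)$ with empirical distribution $\mathbb{P}_n$, and let $\ell(\theta,\xi)\geq0$ be a loss function. Fix $p\geq1$ and $\sigma>0$, and write $W_p$ for the Wasserstein distance of order $p$. The \textbf{worst-case risk} around a distribution $\mathbb{P}$ is
\[
\mathcal{R}^{\mathbb{P}}(\theta)=\sup\big\{\mathbb{E}^{\mathbb{Q}}[\ell(\theta,\xi)] : W_p(\mathbb{Q},\mathbb{P})\leq\sigma\big\},
\]
and the task is to minimize $\mathcal{R}^{\mathbb{P}_n}$ over a nonempty set $\Theta\subseteq\mathbb{R}^d$.

A \textbf{coreset} makes this task cheaper by replacing the data with a few weighted points. By a \emph{mass vector} we mean a vector $W=[w_1,\dots,w_n]$ of nonnegative numbers with sum $1$. Its \emph{size} is the number of nonzero entries.

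\begin{definition}[$\epsilon$-coreset \cite{HHLD}]
Let $\epsilon\in(0,1)$. A mass vector $W$ is an $\epsilon$-coreset if $\tilde{\mathbb{P}}_n=\sum_kw_k\delta_{\xi_k}$ satisfies $\mathcal{R}^{\tilde{\mathbb{P}}_n}(\theta)\in(1\pm\epsilon)\mathcal{R}^{\mathbb{P}_n}(\theta)$ for every $\theta\in\Theta$.
\end{definition}

The worst-case risk is not a sum over data points, but its dual is one, at the price of an extra variable $\lambda$. Huang, Huang, Liu and Ding \cite{HHLD} used this fact to construct coresets for \textsf{WDRO}. Their main theorem \cite[Theorem 2]{HHLD} says that grid sampling approximates the dual sum at all relevant pairs $(\theta,\lambda)$ simultaneously.

\subsection{Our Contribution}

We reprove that theorem, for the same sampling scheme and under the same assumptions (Theorem~\ref{thm:main}). The proof is given in full in Section~\ref{sec:analysis}, and the only result it quotes is the Chernoff bound. It has three steps.

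\textbf{-One truncation.} The original proof establishes continuity in $\theta$ and in $\lambda$ separately \cite[Claims 1 and 2]{HHLD}, the latter through a subderivative formula of Gao and Kleywegt \cite{GK}. The dual terms are infinite for small $\lambda$, so a case analysis decides which variable to move first. We instead restrict the supremum in each dual term to a ball. This changes no relevant value, and the result is visibly Lipschitz in both variables on a convex set.

\textbf{-One Chernoff bound.} The original proof applies Hoeffding's inequality in each cell, assigns each cell its own tolerance, takes a union bound, and sums the tolerances by a counting argument \cite[Lemmas 2 and 3, Claim 3]{HHLD}. We observe that the contributions of all draws obey a common upper bound, so the whole sample can be treated at once.

\textbf{-One random point.} The original proof discretizes the parameters, takes a second union bound \cite[Lemma 4]{HHLD}, and balances three accuracy parameters. We note that a failure at one point forces a large error throughout a shrunken copy of the parameter set, which a random point hits with known probability.

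The shorter argument also proves more. In the notation of Section~\ref{sec:construction}, the number of draws per cell falls from $\tilde O\big((B/A)^2S^2d/\epsilon^2\big)$ to $\tilde O(Sd/\epsilon^2)$, where $B/A\geq1$ and $S\geq1$. Moreover, the loss has to be Lipschitz in $\theta$ only near the data, which matters for the examples in Section~\ref{sec:app}.

\subsection{Other Related Works}

We know of no proof of the theorem other than the one in \cite{HHLD}. Sampling from dyadic layers goes back to Chen \cite{Chen}. It was adapted to smooth or Lipschitz losses on a bounded parameter set in \cite{HHLFD,WGD}, and the analysis in \cite{HHLD} follows the layer-by-layer pattern of \cite{HHLFD}.

Each of our steps has a precedent elsewhere. Lee and Raginsky \cite{LR} and Le and Malick \cite{LM} prove generalization bounds by uniform concentration of the \textsf{WDRO} dual, for i.i.d.\ samples from a bounded space. Our truncation supplies such boundedness when $\Xi$ lacks it. Prabhu, Schwiegelshohn, Shyam and Waingarten \cite{PSSW} treat all of Chen's rings with a single Hoeffding bound, applied to the dual of capacitated clustering. The gain from a quadratic to a near-linear bound is familiar from sensitivity sampling \cite{BFL}. The shrunken copy is borrowed from Blum and Kalai's analysis of universal portfolios \cite{BK}; see \cite{HAK} for general convex sets.

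\section{Preliminaries}
\label{sec:pre}

We adopt the setting of \cite{HHLD}. The space $\Xi=\mathbb{X}\times\mathbb{Y}\subseteq\mathbb{R}^m\times\mathbb{R}$ is complete for the metric $\dist((x,y),(x',y'))=\|x-x'\|+\frac{\gamma}{2}|y-y'|$, where $\|\cdot\|$ is a norm and $\gamma>0$.

\begin{assumption}[Dependence on $\theta$]
\label{ass:theta}
(i) $\Theta$ lies in a closed Euclidean ball $\mathbb{B}(\theta_\anc,\lp)$ with $\lp>0$. (ii) For every $\xi\in\Xi$, the function $\ell(\cdot,\xi)$ is $L$-Lipschitz on this ball.
\end{assumption}

\begin{assumption}[Dependence on $\xi$]
\label{ass:xi}
There are a point $\xi_0\in\Xi$ and a positive continuous function $\mathtt{C}$ such that, for every $\theta\in\Theta$, the function $\xi\mapsto\ell(\theta,\xi)$ is continuous and at most $\mathtt{C}(\theta)(1+\dist^p(\xi,\xi_0))$.
\end{assumption}

For $\lambda\geq0$ and a mass vector $W$, define
\begin{gather}
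h_k(\theta,\lambda)=\sup_{\zeta\in\Xi}\big\{\ell(\theta,\zeta)-\lambda\dist^p(\zeta,\xi_k)\big\}\in[0,\infty],\label{eq:h}\\
H(\theta,\lambda)=\frac1n\sum_{k=1}^nh_k(\theta,\lambda),\qquad
\tilde H(\theta,\lambda)=\sum_{k=1}^nw_kh_k(\theta,\lambda),\notag
\end{gather}
with $0\cdot\infty=0$. We quote two standard results. The first explains the interest of $H$ and $\tilde H$, and is not used in the proof of the main theorem.

\begin{proposition}[Strong duality \cite{BM,GK}]
\label{pro:dual}
Under Assumption~\ref{ass:xi}, every mass vector $W$ and every $\theta\in\Theta$ satisfy $\mathcal{R}^{\tilde{\mathbb{P}}_n}(\theta)=\inf_{\lambda\geq0}\{\lambda\sigma^p+\tilde H(\theta,\lambda)\}$.
\end{proposition}

\begin{proposition}[Chernoff bound {\cite[Theorem 1.1]{DP}}]
\label{pro:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,M]$, and let $\mu=\mathbb{E}X$. For $0<t<1$ we have $\Prob[|X-\mu|>t\mu]\leq2\exp\big(-t^2\mu/(3M)\big)$.
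\end{proposition}

\section{From Coresets to Dual Coresets}

This section recalls the reduction of \cite{HHLD}. Let $\rho=\max_k\dist(\xi_k,\xi_0)$ and
\[
\kappa(\theta)=\limsup_{\dist(\xi,\xi_0)\to\infty}\frac{\ell(\theta,\xi)-\ell(\theta,\xi_0)}{\dist^p(\xi,\xi_0)}\geq0,
\qquad
\tau(\theta)=\mathtt{C}(\theta)\Big(2^{p-1}+\frac{1+2^{p-1}\rho^p}{\sigma^p}\Big),
\]
where $\kappa=0$ if $\Xi$ is bounded. A \emph{query} is a pair $(\theta,\lambda)$ with $\theta\in\Theta$ and $\kappa(\theta)\leq\lambda\leq\tau(\theta)$. Queries exist because $\kappa\leq\mathtt{C}\leq\tau$ on $\Theta$.

\begin{definition}[Dual $\epsilon$-coreset \cite{HHLD}]
A mass vector $W$ is a dual $\epsilon$-coreset if $\tilde H(u)\in(1\pm\epsilon)H(u)$ for every query $u=(\theta,\lambda)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{HHLD}}]
\label{thm:reduction}
Every dual $\epsilon$-coreset is an $\epsilon$-coreset.
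\end{theorem}

For completeness we prove this in Appendix~\ref{app:proofs}. As in \cite{HHLD}, we put
\[
\lambda_\anc=\ld=\max\Big\{\kappa(\theta_\anc),\ \tfrac12\sup_{\theta\in\Theta}\tau(\theta)\Big\}>0
\]
and take this number to be finite. All queries then lie in the convex body
\[
K=\mathbb{B}(\theta_\anc,\lp)\times[0,2\ld]\subseteq\mathbb{R}^{d+1},
\]
whose center is the \emph{anchor} $u_\anc=(\theta_\anc,\lambda_\anc)$.

\section{The Construction of Dual Coresets}
\label{sec:construction}

The algorithm has access to bounds $0\leq a_k\leq h_k(u_\anc)\leq b_k$, each pair computable in time $\mathtt{time}_{ab}$. Their averages are $A=\frac1n\sum_ka_k$ and $B=\frac1n\sum_kb_k$.

\subsection{The Construction Algorithm}

\textbf{Grid sampling.} Let $N=\lceil\log_2n\rceil$. Since $b_k\leq nB$, the indices $1,\dots,n$ are partitioned by the layers
\[
B_0=\{k:b_k\leq B\},\qquad B_j=\{k:2^{j-1}B<b_k\leq2^jB\}\quad(1\leq j\leq N).
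\]
The layers $A_0,\dots,A_N$ are defined in the same way from the $a_k$ and $A$. A \emph{cell} is a nonempty set of the form $A_i\cap B_j$. Algorithm~\ref{alg} samples each cell uniformly.

\begin{algorithm}[ht]
\caption{Grid sampling \cite{HHLD}}
\label{alg}
\textbf{Input:} the data, oracles for $a_k$ and $b_k$, and a positive integer $q$.
\begin{enumerate}
\item Compute the cells and set $W=0$.
\item From each cell $C$, draw $q$ indices uniformly, all draws being independent. Each time $k$ is drawn, add $\frac{|C|}{nq}$ to $w_k$. (If $|C|\leq q$, skip the draws and set $w_k=\frac1n$ for all $k\in C$.)
\end{enumerate}
\textbf{Output:} $W$.
\end{algorithm}

Each cell $C$ receives total mass $|C|/n$, so $W$ is a mass vector of size at most $(N+1)^2q$. At most $n$ draws are made, so the running time is $O(n\cdot\mathtt{time}_{ab})$. Keeping small cells whole only saves time: the analysis below applies whether or not they are sampled.

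\subsection{Theoretical Analysis}
\label{sec:analysis}

Let $r_k(\theta,\lambda)$ be the least distance from $\xi_k$ to a maximizer in \eqref{eq:h}, or $\infty$ if there is none. The sample size is expressed through the parameters of \cite{HHLD}:
\[
R=\sup_{k,\ \theta\in\Theta}r_k^p(\theta,\kappa(\theta)),\qquad
H_0=\inf_{\Theta\times[0,2\ld]}H,\qquad
D=L\lp+R\ld .
\]
We assume $R<\infty$ and $H_0>0$, since otherwise the sample size in \cite{HHLD} is infinite.

\begin{theorem}
\label{thm:main}
Let $\epsilon,\eta\in(0,1)$ and
\begin{equation}
\label{eq:q}
q\geq\frac{24(2B+D)}{\epsilon^2H_0}\left[(d+1)\ln\Big(1+\frac{10D}{\epsilon H_0}\Big)+\ln\frac2\eta\right].
\end{equation}
Then Algorithm~\ref{alg} runs in time $O(n\cdot\mathtt{time}_{ab})$ and, with probability at least $1-\eta$, returns a dual $\epsilon$-coreset.
\end{theorem}

\begin{remark}[The original statement]
Put $S=(B+D)/H_0$. Theorem 2 of \cite{HHLD} is the same conclusion for $\eta=1/n$, with $\tilde O\big((B/A)^2S^2d/\epsilon^2\big)$ draws per cell. Here $\tilde O$ hides logarithms of $n$, $1/\epsilon$, $L\lp$, $R\ld$ and $1/H_0$. For $\eta=1/n$, condition \eqref{eq:q} asks for only $\tilde O(Sd/\epsilon^2)$ draws. We have $B\geq A$, and Lemma~\ref{lem:trunc} below gives $H_0\leq H(u)\leq B+D$ at any query $u$, so $S\geq1$. Thus Theorem~\ref{thm:main} contains the original statement.
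\end{remark}

We measure distances in $K$ by the seminorm $\|(\theta,\lambda)\|_\diamond=L\|\theta\|_2+R|\lambda|$. Every point of $K$ is then within $D$ of the anchor. On $K$ we define the \textbf{truncated} dual terms
\[
g_k(\theta,\lambda)=\sup_{\zeta\in\Xi:\ \dist^p(\zeta,\xi_k)\leq R}\big\{\ell(\theta,\zeta)-\lambda\dist^p(\zeta,\xi_k)\big\}.
\]

\begin{lemma}
\label{lem:trunc}
On $K$, the function $g_k$ is $1$-Lipschitz for $\|\cdot\|_\diamond$ and satisfies $0\leq g_k\leq b_k+D$. At every query, $g_k=h_k$.
\end{lemma}

\begin{proof}
Each function of $(\theta,\lambda)$ under the supremum is $1$-Lipschitz, and at the anchor it is at most $h_k(u_\anc)\leq b_k$. Hence $g_k$ is $1$-Lipschitz and at most $b_k+D$. The choice $\zeta=\xi_k$ gives $g_k\geq0$.

Let $(\theta,\lambda)$ be a query. By the definition of $R$, the supremum $h_k(\theta,\kappa(\theta))$ is attained at some $\zeta_*$ with $\dist^p(\zeta_*,\xi_k)\leq R$. Any point $\zeta$ removed by the truncation is farther from $\xi_k$ than $\zeta_*$ is. Since $\lambda\geq\kappa(\theta)$,
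\[
\ell(\theta,\zeta)-\ell(\theta,\zeta_*)
\leq\kappa(\theta)\big(\dist^p(\zeta,\xi_k)-\dist^p(\zeta_*,\xi_k)\big)
\leq\lambda\big(\dist^p(\zeta,\xi_k)-\dist^p(\zeta_*,\xi_k)\big).
\]
So $\zeta$ does no better than $\zeta_*$ at $(\theta,\lambda)$, and the truncation leaves the supremum unchanged.
\end{proof}

Let $G=\frac1n\sum_kg_k$ and $\tilde G=\sum_kw_kg_k$. Both are averages of the $g_k$, so they are $1$-Lipschitz on $K$. At every query they equal $H$ and $\tilde H$ respectively. We call a point $u\in K$ \textbf{bad} if
\[
G(u)\geq\tfrac12H_0\qquad\text{and}\qquad|\tilde G(u)-G(u)|>\tfrac\epsilon2\,G(u).
\]

\begin{lemma}
\label{lem:point}
Each fixed $u\in K$ is bad with probability at most $2\exp\big(-\frac{\epsilon^2H_0\,q}{24(2B+D)}\big)$.
\end{lemma}

\begin{proof}
Every index $k$ in a cell $C$ satisfies $|C|\,b_k\leq2nB$. Indeed, either $b_k\leq B$, or $b_k\leq2b_{k'}$ for all $k'\in C$, and in the second case we sum over $k'$. So a draw of $k$ from $C$ contributes to $\tilde G(u)$ the amount
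\[
0\leq\frac{|C|}{nq}\,g_k(u)\leq\frac{|C|(b_k+D)}{nq}\leq\frac{2B+D}{q}.
\]
These contributions are independent, and their sum $\tilde G(u)$ has mean $G(u)$. (Keeping a cell whole replaces each of its $q$ contributions by its mean, which preserves these facts.) If $G(u)<H_0/2$, then $u$ is never bad. Otherwise apply Proposition~\ref{pro:chernoff} with $t=\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\big(1+\frac{10D}{\epsilon H_0}\big)^{-1}$. Suppose that $W$ fails to be a dual $\epsilon$-coreset. Then some query $u_0$ has $|\tilde G(u_0)-\mu|>\epsilon\mu$, where $\mu=G(u_0)\geq H_0$. Consider the shrunken copy
\[
K'=(1-\delta)u_0+\delta K\subseteq K .
\]
Every $u\in K'$ has $\|u-u_0\|_\diamond\leq2\delta D\leq\epsilon\mu/5$. As $G$ and $\tilde G$ are $1$-Lipschitz,
\[
\tfrac45\mu\leq G(u)\leq\tfrac65\mu
\qquad\text{and}\qquad
|\tilde G(u)-G(u)|>\tfrac35\epsilon\mu\geq\tfrac\epsilon2\,G(u).
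\]
Thus all of $K'$ is bad, and $K'$ takes up a fraction $\delta^{d+1}$ of the volume of $K$.

Now let $U$ be uniform in $K$ and independent of $W$. Conditioning on $W$ gives the first inequality below, conditioning on $U$ and using Lemma~\ref{lem:point} gives the second, and \eqref{eq:q} gives the third:
\[
\delta^{d+1}\,\Prob[W\text{ fails}]\ \leq\ \Prob[U\text{ is bad}]\ \leq\ 2\exp\Big(-\frac{\epsilon^2H_0\,q}{24(2B+D)}\Big)\ \leq\ \delta^{d+1}\eta .\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:more}
\textbf{(i)} The proof never uses the lower bounds $a_k$. One may take the $N+1$ layers $B_j$ as the cells, which gives a coreset of size at most $(N+1)q$.
\textbf{(ii)} Assumption~\ref{ass:theta}(ii) is used only for points $\xi$ with $\dist^p(\xi,\xi_k)\leq R$ for some $k$.
\textbf{(iii)} The theorem remains true if the cells use different sample sizes, each at least $q$, or if they are sampled without replacement (Appendix~\ref{app:proofs}).
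\end{remark}

\section{Applications}
\label{sec:app}

We revisit the examples of \cite{HHLD} with $p=1$ and $\mathbb{X}=\mathbb{R}^m$. The features are unbounded there, so no constant $L$ satisfies Assumption~\ref{ass:theta}(ii) on all of $\Xi$. By Remark~\ref{rem:more}(ii), Theorem~\ref{thm:main} applies nevertheless. The values of $\kappa$ and the bounds on $R$ below appear in \cite{HHLD}, where they are derived from \cite{SKM}. We write $\xi_k=(x_k,y_k)$, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$.

\subsection{Binary Classification}

Let $\mathbb{Y}=\{-1,1\}$ and $\ell(\theta,\xi)=\varphi(y\,\theta^\top x)$, where $\varphi$ is the hinge loss or the logistic loss. Assumption~\ref{ass:xi} holds with $\xi_0=(0,1)$ and $\mathtt{C}(\theta)=1+\|\theta\|_*$. We have $\kappa(\theta)=\|\theta\|_*$, and the loss is $\kappa(\theta)$-Lipschitz in $x$. Hence one of the two points $(x_k,\pm1)$ attains $h_k(\theta,\kappa(\theta))$. This gives $R\leq\gamma$, and we may take $L=\max\{\|x\|_2:\|x-x_k\|\leq\gamma\text{ for some }k\}$.

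\subsection{Regression}

Let $\mathbb{Y}=\mathbb{R}$ and $\ell(\theta,\xi)=\varphi(\theta^\top x-y)$, where $\varphi$ is the Huber loss with threshold $\beta>0$. Then $\kappa(\theta)=\beta\max\{\|\theta\|_*,2/\gamma\}$, and the loss is $\kappa(\theta)$-Lipschitz in $\xi$. Hence Assumption~\ref{ass:xi} holds with $\xi_0=0$ and $\mathtt{C}=\kappa$, and $\xi_k$ itself attains $h_k(\theta,\kappa(\theta))$. This gives $R=0$, and we may take $L=\beta\max_k\|x_k\|_2$.

\section{Conclusion}

After truncation, the dual of \textsf{WDRO} is an average of nonnegative Lipschitz functions on a convex body. The grid sampling theorem of \cite{HHLD} then follows from a Chernoff bound and a comparison of volumes, with a smaller sample size and a weaker Lipschitz assumption. Like the original theorem, ours requires $R<\infty$. It would be interesting to find an equally short treatment of losses that violate this condition, such as the squared loss with $p=2$.

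\appendix

\section{Omitted Proofs}
\label{app:proofs}

The proof of Theorem~\ref{thm:main} does not depend on this appendix.

\subsection{Proof of Theorem~\ref{thm:reduction}}

We condense the argument of \cite{HHLD}; a similar bound on the multiplier appears in \cite{LR}. Fix $\theta\in\Theta$. For an arbitrary mass vector $W$, let $F_W(\lambda)=\lambda\sigma^p+\tilde H(\theta,\lambda)$.

If $0\leq\lambda<\kappa(\theta)$, then $F_W(\lambda)=\infty$. Indeed, along a sequence of points $\zeta$ realizing the limit superior in the definition of $\kappa(\theta)$, we have $\dist(\zeta,\xi_k)/\dist(\zeta,\xi_0)\to1$, so the expression in \eqref{eq:h} tends to infinity for every $k$. If $\lambda>\tau(\theta)$, then $F_W(\lambda)>\tau(\theta)\sigma^p$, because $\tilde H\geq0$.

On the other hand, let $\lambda_0=2^{p-1}\mathtt{C}(\theta)$. Assumption~\ref{ass:xi} and the inequality $\dist^p(\zeta,\xi_0)\leq2^{p-1}(\dist^p(\zeta,\xi_k)+\rho^p)$ give $h_k(\theta,\lambda_0)\leq\mathtt{C}(\theta)(1+2^{p-1}\rho^p)$. Hence $F_W(\lambda_0)\leq\tau(\theta)\sigma^p$.

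The infimum in Proposition~\ref{pro:dual} may therefore be restricted to $[\kappa(\theta),\tau(\theta)]$ for every mass vector, including the uniform one. If $W$ is a dual $\epsilon$-coreset, then $F_W(\lambda)\in(1\pm\epsilon)(\lambda\sigma^p+H(\theta,\lambda))$ on this interval. Taking infima proves the theorem. \qed

\subsection{Proof of Remark~\ref{rem:more}(iii)}

If a cell $C$ uses $q_C\geq q$ draws, each of mass $|C|/(nq_C)$, then the mean in Lemma~\ref{lem:point} is unchanged and each contribution is still at most $(2B+D)/q$.

For sampling without replacement we use \cite[Theorem 4]{Hoe}: if $X$ and $Y$ are the sums of equally many uniform draws from a finite list of reals, without and with replacement respectively, then $\mathbb{E}f(X)\leq\mathbb{E}f(Y)$ for every continuous convex $f$. The cells are sampled independently. So, for every real $s$, the value $\mathbb{E}\exp(s\tilde G(u))$ does not increase when we sample without replacement. Proposition~\ref{pro:chernoff} is obtained from upper bounds on these exponential moments by Markov's inequality. Hence Lemma~\ref{lem:point} still holds, and the rest of the proof is unchanged. \qed

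\end{document}
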